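\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\nfd}{nfd}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\st}{st}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lpr}{\underline{P}}
\newcommand{\R}[1]{\mathrel{R_{#1}}}
\newcommand{\Sr}[1]{\mathrel{S_{#1}}}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}

\title[Subtree Perfect Refinements of Maximality]{Subtree Perfect Refinements of Maximality, Density Ratio Classes, and Additive Utility for Decision Trees on Finite Possibility Spaces}
\author{Claude}
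\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which strategies of a decision tree can be selected by a subtree perfect rule that selects only maximal strategies in every tree. The rule need not come from a choice function. We assume real rewards, a finite possibility space with at least three states, and a closed convex set of strictly positive probabilities. The strategies in question are exactly those that are maximal for some density ratio class contained in that set. This criterion lies between E-admissibility and maximality, and can differ from both. If one non-trivial event has a precise probability, each such rule maximizes expectation under a single probability. The proof rests on a version of Hammond's theorem that does not assume consequentialism: a subtree perfect rule that robustly avoids dominated strategies selects only maximizers of an additive utility. We also show that a subtree perfect rule which merely avoids strictly dominated strategies agrees, for almost all rewards, with one induced by a choice function.
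\end{abstract}

\maketitle

\section{Introduction}

A rule for solving decision trees is \emph{subtree perfect} when its recommendation in a subtree that it reaches is the same whatever tree surrounds that subtree. Huntley and Troffaes \cite{HT} characterized the choice functions that yield subtree perfect rules. Such a choice function must maximize a total preorder. This excludes \emph{maximality} \cite{Walley}, the criterion under which a subject with a set $\M$ of probabilities rejects a strategy only if another has higher expectation under all of them.

Maximality, however, only says what to reject. The subject may choose among the remaining strategies as she likes, and may try to do so in a subtree perfect way. She can certainly succeed, by fixing one $p\in\M$ and maximizing expectation. In this way she obtains the \emph{E-admissible} strategies \cite{Levi}. What else can she obtain? Call a strategy \emph{sustainable} if it is selected by some subtree perfect rule that never, in any tree, selects a non-maximal strategy. Our aim is to identify the sustainable strategies. To our knowledge, this question has not been considered before.

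\begin{table}[h]
\begin{tabular}{c|ccc}
 & $\omega_1$ & $\omega_2$ & $\omega_3$\\ \hline
decline & $0$ & $0$ & $0$\\
$Y_1$ & $-c$ & $1$ & $1$\\
$Y_2$ & $1$ & $-c$ & $1$\\
$Y_3$ & $1$ & $1$ & $-c$
\end{tabular}
\medskip
\caption{Three bets, with stake $c>0$.}\label{tab:bets}
\end{table}

For instance, suppose the subject knows only that each of three states has probability at least $1/4$. She may take one of the bets in Table~\ref{tab:bets}, or decline. Declining is maximal when $c\ge1$, and E-admissible when $c\ge2$. We shall see that it is sustainable exactly when $c\ge 4/3$. Thus a subtree perfect subject who declines at $c=5/4$ must, in some other tree on these three states, select a strategy that all her probabilities rank below one and the same alternative. At $c=3/2$ she can decline without any such consequence, although no single probability supports doing so.

We assume nothing about how the rule arises. In particular, it may treat two trees differently although they offer the same gambles. Hammond's \emph{consequentialism} \cite{Hammond88} forbids this, and so does the use of a choice function in \cite{HT}, so neither of these characterizations applies. General subtree perfect rules do appear in the conclusion of \cite{HT}, with the warning that they may select dominated strategies. We find that excluding this defect comes close to imposing consequentialism.

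Throughout, rewards are real, the possibility space is finite, and a rule must solve all trees on that space. With at least three states, we first show that a subtree perfect rule which avoids dominated strategies, and continues to avoid them under small changes of the rewards, selects only maximizers of an additive state-dependent utility (Theorem~\ref{thm:additive}).

For closed convex $\M$ with strictly positive members, this leads to our main result: a strategy is sustainable if and only if it is maximal for a density ratio class contained in $\M$ (Theorem~\ref{thm:ratio}). We deduce exactly when sustainability equals maximality, and when it equals E-admissibility. We also give a sharp bound on how far the rule can depart from maximizing expectation, in terms of the imprecision of any single event (Theorem~\ref{thm:event}). One event of known probability leaves room only for breaking ties.

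Finally, for any number of states, a subtree perfect rule that merely avoids strictly dominated strategies is consequentialist for almost all rewards (Theorem~\ref{thm:generic}).

Two ingredients are borrowed. The additive representation comes from Debreu's theorem \cite{Debreu}; our work is to derive its hypotheses. The device of joining trees at a decision node and slightly improving some rewards is familiar from money pump arguments \cite{Seidenfeld,CS,Gustafsson}.

Section~\ref{sec:trees} fixes notation. Section~\ref{sec:additive} derives additive utility, Section~\ref{sec:sustainable} characterizes sustainability, and Section~\ref{sec:generic} treats strict dominance. Section~\ref{sec:discussion} covers backward induction, the extensive form, and earlier work. The lemmas are proved in the appendix.

\section{Decision Trees and Their Solutions}\label{sec:trees}

We use the framework of \cite{HT}, with real rewards.

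\subsection{Gambles}

Let $\Omega$ be a finite possibility space. A \emph{gamble} on a non-empty event $B$ is an element of $\reals^B$. We write $X\ge Y$ for pointwise inequality, $X>Y$ if also $X\ne Y$, and $X\gg Y$ if the inequality is strict in every state. Gambles on disjoint events are combined by $\oplus$. Numbers are identified with constant gambles, $e_\omega$ is the indicator of $\omega$, and $X^+$ and $X^-$ are the positive and negative parts of $X=X^+-X^-$. For $w\in\reals^\Omega$ and $X\in\reals^B$, put
\[
w\cdot X=\sum_{\omega\in B}w(\omega)X(\omega),\qquad w(B)=\sum_{\omega\in B}w(\omega).
\]

\subsection{Trees}

A \emph{decision tree} is a reward leaf, or a combination $\bigsqcup_{i=1}^n T_i$ of trees at a decision node, or a combination $\bigodot_{i=1}^n E_iT_i$ at a chance node, where the $E_i$ partition $\Omega$. Each tree $T$ carries the event $\ev(T)$ observed before its root. We have $\ev(T_i)=\ev(T)$ after a decision node, and $\ev(T_i)=\ev(T)\cap E_i$ after a chance node. The subtree at node $N$ is $\st_N(T)$. All trees are assumed \emph{consistent}: every subtree has a non-empty event. The \emph{shape} of a tree is what remains when its rewards are erased, so the trees of one shape are indexed by reward vectors, with one coordinate for each leaf.

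A \emph{strategy}, or normal form decision, keeps one arc at each decision node that it reaches. The set of strategies is $\nfd(T)$. Each $V\in\nfd(T)$ yields a gamble $X_V$ on $\ev(T)$, and we call these gambles \emph{available} in $T$.

For $X\in\reals^B$, let $\tr{X}$ be the tree with event $B$ that consists of one chance node, with an arc for each $\omega\in B$ leading to the reward $X(\omega)$. States outside $B$ are assigned to the first arc.

\subsection{Operators}

A \emph{normal form operator}, or simply an operator, assigns to each tree $T$ a non-empty set $\norm(T)\subseteq\nfd(T)$. These strategies, and their gambles, are called \emph{selected}. We say that $\norm$ \emph{refines} $\norm'$ if $\norm(T)\subseteq\norm'(T)$ for all $T$.

\begin{definition}[\cite{HT}]
An operator is \emph{subtree perfect} if, whenever a node $N$ lies in a selected strategy of a tree $T$,
\begin{equation}\label{eq:sp}
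\{\st_N(V)\colon V\in\norm(T),\ N\text{ in }V\}=\norm(\st_N(T)).
\end{equation}
\end{definition}

A total preorder $\succeq$ on $\reals^\Omega$ satisfies the \emph{sure-thing principle} if, for $X,Y\in\reals^B$, the truth of $X\oplus Z\succeq Y\oplus Z$ does not depend on $Z\in\reals^{\Omega\setminus B}$. It then orders each $\reals^B$, and we let $\norm_\succeq(T)$ consist of the strategies whose gambles are greatest among those available.

In the terms of \cite{HT}, $\norm_\succeq$ is induced by a choice function: whether $V$ is selected depends only on its gamble, the set of available gambles, and $\ev(T)$. It is also subtree perfect. Indeed, by the sure-thing principle, a best strategy through $N$ continues with a best strategy of $\st_N(T)$, and any other best continuation can be substituted.

An \emph{additive utility} $U$ is a family of continuous strictly increasing functions $u_\omega\colon\reals\to\reals$, one for each state. For $X\in\reals^B$ we put $U(X)=\sum_{\omega\in B}u_\omega(X(\omega))$. The preorder it defines satisfies the sure-thing principle, and we denote the resulting operator by $\norm_U$.

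\section{Subtree Perfectness and Additive Utility}\label{sec:additive}

\subsection{Revealed Choice}

Given an operator and $X,Y\in\reals^B$, write $X\R{B}Y$ if there is some tree with event $B$ in which $X$ is selected and $Y$ is available.

\begin{lemma}\label{lem:revealed}
For a subtree perfect operator, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $X,Y\in\reals^B$, $X\R{B}Y$ or $Y\R{B}X$.
\item If $X_i\R{B}Y_i$ for $i=1,\dots,k$, then there is a $j$ such that $X_j\R{B}Y_i$ for all $i$.
\item If $X\R{A}Y$, $A\subseteq B$, and $Z\in\reals^{B\setminus A}$, then $X\oplus Z\R{B}Y\oplus Z$.
\end{enumerate}
\end{lemma}

For $k=2$, (ii) is the condition that defines interval orders \cite{Fishburn}. It does not imply transitivity.

\subsection{Necessary and Sufficient Conditions}

We need three ways in which an operator can avoid dominated strategies.

\begin{property}[Weak admissibility]\label{p:weak}
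For every $B$, if $Y\gg X$ then $X\R{B}Y$ fails.
\end{property}

\begin{property}[Admissibility]\label{p:adm}
For every $B$, if $Y>X$ then $X\R{B}Y$ fails.
\end{property}

\begin{property}[Robust admissibility]\label{p:robust}
If $X,Y\in\reals^\Omega$ and $Y>X$, then $X'\R{\Omega}Y'$ fails for all $(X',Y')$ in some neighbourhood of $(X,Y)$.
\end{property}

Property~\ref{p:robust} passes from an operator to all its refinements, however irregular they are. This is what will make it useful for maximality. The next lemma is the main step: it produces a continuous ordering from an operator for which neither continuity nor an ordering was assumed.

\begin{lemma}\label{lem:order}
Let $|\Omega|\ge3$, and let $\norm$ be subtree perfect and satisfy Property~\ref{p:robust}. Then the closure $\succeq$ of $R_\Omega$ in $\reals^\Omega\times\reals^\Omega$ is a total preorder. It satisfies the sure-thing principle, and $Y>X$ implies $Y\succ X$.
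\end{lemma}

We use Debreu's theorem in the following form \cite[Theorem~3]{Debreu}; see also \cite[Chapter~III]{Wakker}. Let $|\Omega|\ge3$, and let $\succeq$ be a closed total preorder on $\reals^\Omega$ which satisfies the sure-thing principle, and for which $Y>X$ implies $Y\succ X$. Then $\succeq$ is represented by an additive utility. The $u_\omega$ are unique up to additive constants and a common positive factor.

\begin{theorem}[Additivity theorem]\label{thm:additive}
Let $|\Omega|\ge3$. A subtree perfect operator satisfies Property~\ref{p:robust} if and only if it refines $\norm_U$ for some additive utility $U$. The $u_\omega$ are then unique up to additive constants and a common positive factor.
\end{theorem}

\begin{proof}
``if''. The relation $R_\Omega$ lies in the closed set $\{(X,Y)\colon U(X)\ge U(Y)\}$, which contains no pair with $Y>X$.

``only if''. By Lemma~\ref{lem:order} and Debreu's theorem, the closure $\succeq$ of $R_\Omega$ is represented by an additive utility $U$. Suppose $X$ is selected and $Y$ is available in a tree with event $B$. By Lemma~\ref{lem:revealed}(iii), $X\oplus0\succeq Y\oplus0$. Cancelling the terms outside $B$ gives $U(X)\ge U(Y)$.

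For uniqueness, suppose the operator refines $\norm_{U'}$. As in the first part, $X\succeq Y$ implies $U'(X)\ge U'(Y)$. Conversely, if $U'(X)\ge U'(Y)$ and $\epsilon>0$, then $Y\R{\Omega}X+\epsilon$ fails, so $X+\epsilon\R{\Omega}Y$. Hence $X\succeq Y$. So $U'$ also represents $\succeq$, and Debreu's uniqueness applies.
\end{proof}

A continuity condition removes the remaining freedom to break ties.

\begin{property}[Continuity]\label{p:cont}
For each shape and each strategy of that shape, the set of reward vectors for which the strategy is selected is closed.
\end{property}

\begin{corollary}\label{cor:exact}
Let $|\Omega|\ge3$. An operator is subtree perfect and satisfies Properties~\ref{p:adm} and~\ref{p:cont} if and only if it equals $\norm_U$ for some additive utility $U$.
\end{corollary}

\begin{proof}
``if''. We saw that $\norm_U$ is subtree perfect. The two properties hold because the $u_\omega$ are strictly increasing and continuous.

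``only if''. Suppose Property~\ref{p:robust} fails for a pair with $Y>X$. For each $\epsilon>0$ there are then $X'\ll X+\epsilon$ and $Y'\gg Y-\epsilon$ with $X'\R{\Omega}Y'$. If also $Y-\epsilon\R{\Omega}X+\epsilon$, Lemma~\ref{lem:revealed}(ii) would give $X'\R{\Omega}X+\epsilon$ or $Y-\epsilon\R{\Omega}Y'$, and both violate Property~\ref{p:adm}. So the first option is selected in $\tr{X+\epsilon}\sqcup\tr{Y-\epsilon}$. By Property~\ref{p:cont} it is also selected in $\tr{X}\sqcup\tr{Y}$, again violating Property~\ref{p:adm}.

By Theorem~\ref{thm:additive}, the operator therefore refines some $\norm_U$. Let $V\in\norm_U(T)$, and add $\epsilon>0$ to every leaf of $V$. Any other strategy $W$ gains the same utility as $V$ in states where they reach the same leaf, and gains nothing in the other states. There is at least one such other state, because $T$ is consistent. So $V$ becomes the only maximizer of $U$, and must be selected. Letting $\epsilon\to0$ gives $V\in\norm(T)$.
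\end{proof}

In Theorem~\ref{thm:additive}, Property~\ref{p:adm} would not suffice. The leximin order yields a subtree perfect admissible operator that selects $(\epsilon,\epsilon,\epsilon)$ over $(0,1,1)$ for all $\epsilon>0$, which no additive utility does. Nor would two states suffice, since every continuous strictly increasing function on $\reals^2$, additive or not, defines a preorder satisfying the sure-thing principle.

\section{Sustainable Strategies}\label{sec:sustainable}

\subsection{Definitions}

As in \cite{HTback}, a \emph{credal set} $\M$ is a non-empty closed convex set of probability mass functions on $\Omega$, each of which is strictly positive. For $Z\in\reals^\Omega$, put
\[
\lpr(Z)=\min_{p\in\M}p\cdot Z,\qquad
m=\min_{p\in\M,\ \omega\in\Omega}p(\omega)>0,\qquad
K=\{\lambda p\colon\lambda\ge0,\ p\in\M\}.
\]
The set $K$ is a closed convex cone whose non-zero members are strictly positive.

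A strategy with gamble $X$ is \emph{maximal} if, for every available $Y$, there is a $p\in\M$ with $p\cdot(Y-X)\le0$. It is \emph{E-admissible} if one $p$ serves for all $Y$. The sums run over $\ev(T)$, so these are comparisons of conditional expectations. \emph{Maximality} is the operator that selects all maximal strategies.

\begin{definition}
A strategy of $T$ is \emph{sustainable} for $\M$ if it belongs to $\norm(T)$ for some subtree perfect operator $\norm$ that refines maximality.
\end{definition}

A \emph{box} is a set $[a,b]=\{w\in\reals^\Omega\colon a\le w\le b\}$ with $0\ll a\le b$. Its \emph{density ratio class} \cite{DH} is the credal set
\[
\D(a,b)=\{w/w(\Omega)\colon w\in[a,b]\}.
\]
We allow $a=b$. Clearly $\D(a,b)\subseteq\M$ if and only if $[a,b]\subseteq K$. Also,
\begin{equation}\label{eq:boxmin}
\min_{w\in[a,b]}w\cdot Z=a\cdot Z^+-b\cdot Z^-.
\end{equation}
An additive utility has \emph{slopes in} $[a,b]$ if, for all $\omega$ and all $s<t$,
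\[
a(\omega)\le\frac{u_\omega(t)-u_\omega(s)}{t-s}\le b(\omega).
\]
In that case, for any gambles $X$ and $Y$ on the same event,
\begin{equation}\label{eq:increment}
U(Y)-U(X)\ge a\cdot(Y-X)^+-b\cdot(Y-X)^-.
\end{equation}

\subsection{Necessary and Sufficient Conditions}

Boxes arise for a simple reason. A utility that respects maximality has all its gradients in $K$. If it is additive, the coordinates of its gradient can be varied separately.

\begin{lemma}\label{lem:slopes}
Let $|\Omega|\ge2$. If some operator refines both maximality and $\norm_U$, then $U$ has slopes in a box contained in $K$. Conversely, if $U$ has slopes in such a box, then $\norm_U$ refines maximality.
\end{lemma}

\begin{theorem}[Density ratio theorem]\label{thm:ratio}
Let $|\Omega|\ge3$, and let $\M$ be a credal set.
\begin{enumerate}[label=(\roman*)]
\item A subtree perfect operator refines maximality if and only if it refines $\norm_U$ for an additive utility $U$ with slopes in a box contained in $K$.
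\item A strategy with gamble $X$ is sustainable if and only if it is maximal for some density ratio class $\D(a,b)\subseteq\M$, that is,
\begin{equation}\label{eq:criterion}
a\cdot(Y-X)^+\le b\cdot(Y-X)^-\quad\text{for every available }Y.
\end{equation}
The sustaining operator can then be taken to be induced by a choice function.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). If $Y>X$ then $\lpr(Y-X)>0$, and this inequality persists near $(X,Y)$. So every refinement of maximality satisfies Property~\ref{p:robust}. Now apply Theorem~\ref{thm:additive} and Lemma~\ref{lem:slopes}.

(ii). By Eq.~\eqref{eq:boxmin}, maximality for $\D(a,b)$ is indeed Eq.~\eqref{eq:criterion}.

``only if''. Take $U$ and $[a,b]$ from (i). Then $U(Y)\le U(X)$ for every available $Y$, and Eq.~\eqref{eq:increment} gives Eq.~\eqref{eq:criterion}.

``if''. Extend $X$ by zero to $\Omega$, and define
\begin{equation}\label{eq:kink}
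u_\omega(t)=a(\omega)\bigl(t-X(\omega)\bigr)^+-b(\omega)\bigl(t-X(\omega)\bigr)^-.
\end{equation}
This utility has slopes in $[a,b]$, so the subtree perfect operator $\norm_U$ refines maximality. Equation~\eqref{eq:criterion} says that $U(Y)\le0=U(X)$ for every available $Y$, so the strategy is selected.
\end{proof}

Equation~\eqref{eq:kink} is a loss averse utility with reference point $X$, of the kind studied in \cite{TK}. The theorem says that such utilities already account for every choice open to a subtree perfect refinement of maximality.

\begin{example}
Return to Table~\ref{tab:bets}, and let $\{i,j,k\}=\{1,2,3\}$. A box lies in $K$ if and only if $3a_i\ge b_j+b_k$ for each $i$. Summing gives $3a(\Omega)\ge2b(\Omega)$. For declining, Eq.~\eqref{eq:criterion} reads $a_j+a_k\le c\,b_i$, and summing gives $2a(\Omega)\le c\,b(\Omega)$. So $c\ge4/3$ is necessary. It is also sufficient, by taking $a=(2,2,2)$ and $b=(3,3,3)$.

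For comparison, $p\cdot Y_i=1-(1+c)p_i$, where $p_i\le1/2$ and $\min_i p_i\le1/3$, and both bounds are attained in $\M$. This gives the thresholds $1$ for maximality and $2$ for E-admissibility.
\end{example}

E-admissible strategies are sustainable, and sustainable strategies are maximal. We can say exactly when each inclusion is an equality.

\begin{corollary}\label{cor:extremes}
Let $|\Omega|\ge3$, and let $\M$ be a credal set.
\begin{enumerate}[label=(\roman*)]
\item All maximal strategies of all trees are sustainable if and only if $\M$ is a density ratio class.
\item All sustainable strategies of all trees are E-admissible if and only if, for every $\omega$, distinct members of $\M$ remain distinct after conditioning on $\Omega\setminus\{\omega\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). The ``if'' part is immediate from Theorem~\ref{thm:ratio}. For the converse, scale the boxes in $K$ so that $b(\Omega)=1$. Then $b\in\M$, so $b\ge m$. The vertex $w$ that equals $a$ at $\omega$ and $b$ elsewhere lies in $K$, so $a(\omega)\ge m\,w(\Omega)\ge m^2$. Hence these pairs $(a,b)$ form a compact set.

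Each $Y\in\reals^\Omega$ with $\lpr(Y)\le0$ defines a closed subset of it, by $a\cdot Y^+\le b\cdot Y^-$. Any finitely many of these subsets intersect, because $0$ is maximal, hence sustainable, in $\tr{0}\sqcup\tr{Y_1}\sqcup\dots\sqcup\tr{Y_k}$. So some $(a,b)$ lies in all of them. Taking $Y=Z-\lpr(Z)$ gives $\min_{p\in\D(a,b)}p\cdot Z\le\lpr(Z)$ for every $Z$. By separation, $\M\subseteq\D(a,b)$, and so the two are equal.

(ii). Suppose a box in $K$ has $a(\omega)<b(\omega)$. Two vertices that differ only at $\omega$ then normalize to distinct members of $\M$ with the same conditional. So, under the stated condition, all density ratio classes in $\M$ are singletons, and Eq.~\eqref{eq:criterion} is E-admissibility.

If the condition fails at $\omega$, rescale the two members to agree outside $\omega$. This gives $a\le b$ differing only at $\omega$, and the segment $[a,b]$ lies in $K$. Let $w=(a+b)/2$, take $\omega'\ne\omega$, and put $Y=e_\omega/w(\omega)-e_{\omega'}/w(\omega')$. Then $a\cdot Y<0<b\cdot Y$. So, for small $\epsilon>0$, $0$ is sustainable in $\tr{0}\sqcup\tr{\epsilon+Y}\sqcup\tr{\epsilon-Y}$. It is not E-admissible, since the expectations of the other two options sum to $2\epsilon$.
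\end{proof}

\subsection{The Effect of a Single Event}

For an event $A$ other than $\emptyset$ and $\Omega$, measure its imprecision by the ratio of its upper odds to its lower odds:
\[
\kappa(A)=\max_{p,q\in\M}\frac{p(A)/p(\overline A)}{q(A)/q(\overline A)}.
\]
The next result applies to every such event, and so to the one the subject knows best. No independence between $A$ and other events is required.

\begin{theorem}[Single event theorem]\label{thm:event}
Let $|\Omega|\ge3$, let $\M$ be a credal set, and let $\kappa=\kappa(A)$ for some $\emptyset\ne A\ne\Omega$. For every subtree perfect refinement of maximality there is a $p\in\M$ such that, whenever $X$ is selected and $Y$ is available in a tree with event $\Omega$,
\begin{equation}\label{eq:regret}
p\cdot(Y-X)\le\frac{\kappa-1}{\kappa+1}\,\max_{\omega}|Y(\omega)-X(\omega)|.
\end{equation}
No smaller constant depending only on $\kappa$ is valid. If $\kappa=1$, then in every tree $T$ every selected strategy maximizes expectation under $p$ conditional on $\ev(T)$.
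\end{theorem}

\begin{proof}
Take $U$ and $[a,b]$ from Theorem~\ref{thm:ratio}(i). Two vertices of the box give $A$ the odds $b(A)/a(\overline A)$ and $a(A)/b(\overline A)$. Hence
\[
\frac{b(A)}{a(A)}\cdot\frac{b(\overline A)}{a(\overline A)}\le\kappa.
\]
Both factors are at least $1$, so each is at most $\kappa$, and $b(\Omega)\le\kappa\,a(\Omega)$. Let $p\in\M$ be the normalization of $a+b$. With $Z=Y-X$, Eq.~\eqref{eq:increment} gives
\[
0\ge 2(a\cdot Z^+-b\cdot Z^-)=(a+b)\cdot Z-(b-a)\cdot|Z|.
\]
Dividing by $a(\Omega)+b(\Omega)$ yields Eq.~\eqref{eq:regret}. If $\kappa=1$ then $a=b$, so each $u_\omega$ is affine with slope proportional to $p(\omega)$, which proves the last claim.

For sharpness, let $\kappa>1$, let $A$ have $n$ states, and let $\overline A$ have one. Put $a=1$ everywhere, $b=\kappa$ on $A$, $b=1$ on $\overline A$, and $\M=\D(a,b)$. Then $\kappa(A)=\kappa$. Use $\norm_U$ from Eq.~\eqref{eq:kink} with $X=0$. Let $k=\lfloor\kappa n/(\kappa+1)\rfloor$, and consider the gambles $Y$ equal to $1$ on $k$ states of $A$, to $-1$ on the rest of $A$, and to $0$ on $\overline A$. Each has $U(Y)=k-\kappa(n-k)\le0$, so $0$ is selected in $\tr0\sqcup\tr Y$. Their average equals $(2k-n)/n$ on $A$. So, for any $p\in\M$, one of them has $p\cdot Y\ge p(A)(2k-n)/n$. As $p(A)\ge n/(n+1)$, this bound tends to $(\kappa-1)/(\kappa+1)$, uniformly in $p$.
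\end{proof}

\section{Consequentialism for Almost All Rewards}\label{sec:generic}

We now drop the credal set, allow any finite $\Omega$, and assume only Property~\ref{p:weak}. Leximin shows that additivity is lost. The following example shows that consequentialism can also fail, and by more than the breaking of ties.

\begin{example}\label{ex:frame}
Let $|\Omega|=2$. Give a leaf with reward $r$ the score $r$ if $r<0$, and $r+10$ if $r>0$. A leaf with reward $0$ scores $10$ if it is the only child of a decision node, and $0$ otherwise. Select the strategies that maximize the sum, over the states in $\ev(T)$, of the score of the leaf reached. This operator is subtree perfect, since passing to a subtree other than a leaf changes no scores. It satisfies Property~\ref{p:weak}, since a higher reward always has a higher score.

The gamble $0$ can be presented so as to score $20$, and is then selected over $(1,-1)$, which scores $10$. It can also be presented so as to score $0$, and then $(1/2,-2)$ is selected over it. Suppose the operator refines a subtree perfect one induced by a choice function. The latter maximizes a total preorder \cite[Lemma~15 and Theorem~22]{HT}, in which $(1/2,-2)\succeq0\succeq(1,-1)$. So it violates Property~\ref{p:weak}.
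\end{example}

The example depends on rewards being exactly zero. We show that every such failure is confined to a null set. For $X,Y\in\reals^A$, write $X\Sr{A}Y$ if $X'\R{A}Y'$ for some $X'\ll X$ and $Y'\gg Y$. Call $X$ and $Y$ \emph{comparable} if $X\Sr{A}Y$ or $Y\Sr{A}X$.

\begin{lemma}\label{lem:strict}
For a subtree perfect operator with Property~\ref{p:weak}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The relation $S_A$ is open and contains $\gg$. If $X\R{A}Y$, then $Y\Sr{A}X$ fails.
\item For any $X,Y\in\reals^A$, the gambles $X+t$ and $Y-t$ are comparable for all real $t$ with at most one exception.
\item There is a linear order $\succeq$ on $\reals^\Omega$, satisfying the sure-thing principle, such that $X\oplus Z\succ Y\oplus Z$ whenever $X\Sr{A}Y$ and $X$ and $Y$ differ in every state of $A$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Generic consequentialism theorem]\label{thm:generic}
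Let $\norm$ be subtree perfect and satisfy Property~\ref{p:weak}. Then there is a linear order $\succeq$ on $\reals^\Omega$ which satisfies the sure-thing principle, extends $\ge$, and has the following property. For every shape, and all reward vectors outside a closed set of Lebesgue measure zero, $\norm(T)=\norm_\succeq(T)$, and this set contains a single strategy.
\end{theorem}

\begin{proof}
Take the order from Lemma~\ref{lem:strict}(iii). It extends $\ge$ by (i).

Call a tree \emph{regular} if, at each decision node $N$, any two strategies $V$ and $W$ of $\st_N(T)$ that leave $N$ by different arcs have gambles that are comparable and differ in every state. Fix the shape, and such $N$, $V$, and $W$. The two strategies have no leaf in common. So their gambles differ in every state, except on finitely many hyperplanes of reward vectors. The reward vectors for which they are not comparable form a closed set. By Lemma~\ref{lem:strict}(ii), this set has at most one point on each line along which the leaves of $V$ rise, and those of $W$ fall, at unit speed. By Fubini's theorem it is null. So the irregular trees of a given shape form a closed null set.

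Subtrees of regular trees are regular, so we can prove the claim for regular trees by structural induction. It is trivial for a leaf. If the root is a chance node, then by subtree perfectness each operator can only select the combination of the unique solutions at the children.

If the root is a decision node, take any $V\in\norm(T)$ and $W\in\norm_\succeq(T)$, and let $B=\ev(T)$. Suppose they start with different arcs. Since $X_V\R{B}X_W$, Lemma~\ref{lem:strict}(i) and regularity give $X_V\Sr{B}X_W$. Then $X_V\succ X_W$, contradicting the choice of $W$. So they start with the same arc. Subtree perfectness and the induction hypothesis now give $V=W$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Sustainability and Backward Induction}

In this subsection $|\Omega|\ge3$. Sustainability can be tested without listing strategies. Suppose the credal set consists of the mass functions with $p\cdot Z_k\ge0$ for finitely many gambles $Z_k$. Introduce unknowns $a,b\in\reals^\Omega$, and $v_N$ for each node $N$ of $T$. A strategy with gamble $X$ is sustainable if and only if the following linear system has a solution:
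\begin{align*}
&1\le a\le b,\qquad a\cdot Z_k^+\ge b\cdot Z_k^- &&\text{for all }k,\\
&v_N=a\cdot(r-X|_B)^+-b\cdot(r-X|_B)^- &&\text{at a leaf with reward $r$ and event $B$},\\
&v_N=\textstyle\sum_{L\text{ child of }N}v_L &&\text{at a chance node},\\
&v_N\ge v_L\quad\text{for each child }L &&\text{at a decision node},\\
&v_N\le0 &&\text{at the root}.
\end{align*}
Indeed, by Eq.~\eqref{eq:boxmin} the first line describes the boxes in $K$, up to scale. For a given box, the next three lines allow as least root value the maximum of $a\cdot(Y-X)^+-b\cdot(Y-X)^-$ over available $Y$. The last line is then Eq.~\eqref{eq:criterion}. For rational data, the test therefore takes polynomial time.

Huntley and Troffaes \cite{HT} end by asking whether backward induction has more than a practical justification. One natural proposal is that a subject who uses it is undecided between several subtree perfect rules, and keeps whatever one of them selects. The static analogue is true: every path independent choice function on a finite set is a union of maximizers of linear orders \cite{AM}. The sequential version is false. Maximality admits backward induction for every credal set \cite{HTback}. Yet, by Corollary~\ref{cor:extremes}(i), it is a union of subtree perfect operators only when $\M$ is a density ratio class.

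Backward induction implies the inclusion $\subseteq$ in Eq.~\eqref{eq:sp} \cite[Section~7.1]{HT}. The proof of Lemma~\ref{lem:revealed} uses only the opposite inclusion, which says that every locally selected continuation is permitted in the full tree. So Theorems~\ref{thm:additive}, \ref{thm:ratio}, and~\ref{thm:event} remain true under that half of subtree perfectness alone.

\subsection{Extensive Form Operators}

An extensive form operator $\ext$ keeps a non-empty set of arcs at each decision node. If it is subtree perfect, then so is $T\mapsto\nfd(\ext(T))$ \cite[Section~7.2]{HT}. All our results therefore apply to such operators, which are Hammond's consistent behaviour norms.

In particular, suppose that a subtree perfect $\ext$ leaves more than one strategy for a set of reward vectors of positive measure. By Theorem~\ref{thm:generic}, it must permit a strictly dominated strategy in some tree. This limits the suggestion, made in \cite{HT}, of accommodating indecision by moving to the extensive form. That paper also notes that a subtree perfect normal form operator may have no extensive form equivalent. Under Property~\ref{p:weak} this too can only happen on a null set, since a single strategy is itself an extensive form solution.

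\subsection{Related Work}

Hammond \cite{Hammond88} derives an ordering and a sure-thing principle from consistency and consequentialism. With objective lotteries, continuity, and further assumptions, he obtains additive utility; see also \cite{Hammond22}. McClennen's \cite{McClennen} corresponding results assume plan reduction, and Huntley and Troffaes \cite{HT,HTidentify} assume a choice function. In Corollary~\ref{cor:exact}, consequentialism is a conclusion and no lotteries are used. The price is that rewards must be real, whereas \cite{HT} allows any reward set.

Dominance arguments for ordering and independence are given by Seidenfeld \cite{Seidenfeld}, Steele \cite{Steele}, and Gustafsson \cite{Gustafsson}. They concern a subject with given preferences over prospects, which we do not assume. Cubitt and Sugden \cite{CS} are closer to us in starting from behaviour. They show that invulnerability to money pumps alone implies none of the standard consistency conditions, and give further conditions that yield a choice function with an ordering and the sure-thing principle. Under our hypotheses, Example~\ref{ex:frame} shows that no choice function need exist, and Theorem~\ref{thm:generic} says what remains.

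That imprecise probabilities can lead to dominated strategies, when past options are ignored, is well known \cite{Jaffray,Elga}. Elga and Gustafsson \cite{EG} give a money pump for Ellsberg-type attitudes, which is close in spirit to the case $\kappa=1$ of Theorem~\ref{thm:event}. These arguments exclude particular patterns of choice. Theorem~\ref{thm:ratio} determines all strategies that survive, for each credal set and each tree.

Completions of the partial order behind maximality are studied in \cite{GMMS}, and their dynamic consistency for a fixed partition in \cite{BFS}. The link between gradients of a utility and sets of probabilities, which we use in Lemma~\ref{lem:slopes}, is developed in \cite{GS}. Density ratio classes have other characterizations, through invariance under updating and marginalization \cite{Wasserman}. Finally, maximality is known to reduce to E-admissibility when the set of options is convex \cite[Section~3.9]{Walley}. The reduction in Corollary~\ref{cor:extremes}(ii) uses no randomized options.

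\section{Conclusion}

For a finite space with at least three states and a credal set of strictly positive probabilities, we found the strategies that a subtree perfect rule can select while respecting maximality. They are those that are maximal for a density ratio class inside the credal set. The subject can thus act on her imprecision only to the extent that the weights of the states can be varied separately, and one event of known probability prevents this entirely.

We have not treated credal sets that give some state probability zero. Maximality then need not satisfy Property~\ref{p:robust}, and we do not know whether a similar description holds. Our proofs also use trees in which any event may be observed first. If information can only arrive in one fixed order, fewer constraints apply, and the sustainable strategies remain to be determined.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:revealed}}

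\begin{proof}
(i). Some strategy is selected in $\tr X\sqcup\tr Y$.

(ii). Let $T_i$ be a tree with event $B$ in which $X_i$ is selected and $Y_i$ is available, and let $T=\bigsqcup_{i=1}^kT_i$. A selected strategy of $T$ enters some $T_j$. By Eq.~\eqref{eq:sp}, every selected strategy of $T_j$, preceded by the arc to $T_j$, is then selected in $T$. So $X_j$ is selected in $T$, where all $Y_i$ are available.

(iii). We may assume $A\ne B$. Let $T$ be a tree with event $A$ in which $X$ is selected and $Y$ is available. Consider $AT\odot\overline A\tr Z$, with event $B$. Every strategy of this tree contains the root of $T$, and each strategy of $T$ has exactly one extension to it. By Eq.~\eqref{eq:sp}, $X\oplus Z$ is selected, and $Y\oplus Z$ is available.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}

\begin{proof}
Let $\succeq_A$ be the closure of $R_A$, so that $\succeq$ is $\succeq_\Omega$. These relations are total, and hence reflexive, by Lemma~\ref{lem:revealed}(i). Apply Lemma~\ref{lem:revealed}(ii) to approximating pairs, and pass to a subsequence on which the same alternative holds. This gives
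\begin{equation}\label{eq:F}
X\succeq Y\text{ and }X'\succeq Y'\quad\Longrightarrow\quad X\succeq Y'\text{ or }X'\succeq Y.
\end{equation}
Property~\ref{p:robust} says that
\begin{equation}\label{eq:mono}
Y>X\quad\Longrightarrow\quad X\not\succeq Y.
\end{equation}
It remains to prove the sure-thing principle and transitivity.

\emph{Step 1. For $X,Y\in\reals^A$ and $Z\in\reals^{\Omega\setminus A}$, we have $X\oplus Z\succeq Y\oplus Z$ if and only if $X\succeq_AY$.}

The ``if'' part follows from Lemma~\ref{lem:revealed}(iii) by taking limits. Suppose that $X\oplus Z\succeq Y\oplus Z$ but $X\not\succeq_AY$. Since $\succeq_A$ is closed, $X+\epsilon\not\succeq_AY-\epsilon$ for some $\epsilon>0$. So $Y-\epsilon\succeq_AX+\epsilon$, and therefore $(Y-\epsilon)\oplus Z\succeq(X+\epsilon)\oplus Z$. By Eq.~\eqref{eq:F},
\[
X\oplus Z\succeq(X+\epsilon)\oplus Z\quad\text{or}\quad(Y-\epsilon)\oplus Z\succeq Y\oplus Z.
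\]
Both contradict Eq.~\eqref{eq:mono}. This proves Step~1, and with it the sure-thing principle.

\emph{Step 2. Let $X\succeq Y\succeq Z$ in $\reals^\Omega$. If $Y$ agrees with $X$ or with $Z$ in some state $\omega$, then $X\succeq Z$.}

Let $\epsilon>0$. If $Y(\omega)=Z(\omega)$, then Step~1 gives $Y-\epsilon e_\omega\succeq Z-\epsilon e_\omega$. Combine this with $X\succeq Y$ in Eq.~\eqref{eq:F}. As $Y-\epsilon e_\omega\not\succeq Y$, we obtain $X\succeq Z-\epsilon e_\omega$.

If $X(\omega)=Y(\omega)$, then Step~1 gives $X+\epsilon e_\omega\succeq Y+\epsilon e_\omega$. Combine this with $Y\succeq Z$. As $Y\not\succeq Y+\epsilon e_\omega$, we obtain $X+\epsilon e_\omega\succeq Z$. In both cases, let $\epsilon\to0$.

\emph{Step 3. The relation $\succeq$ is transitive.}

Fix $X$ and $Z$, and suppose the closed set $C=\{Y\colon X\succeq Y\succeq Z\}$ is non-empty. Choose $Y\in C$ minimizing $\|Y-X\|_1=\sum_\omega|Y(\omega)-X(\omega)|$. If $Y$ agrees with $X$ in some state, then $X\succeq Z$ by Step~2. If $Y\ll X$, apply Eq.~\eqref{eq:F} to $X\succeq X$ and $Y\succeq Z$; since $Y\not\succeq X$, again $X\succeq Z$. The case $Y\gg X$ is excluded by Eq.~\eqref{eq:mono}.

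In the remaining case there are states $\omega$ and $\omega'$, and a $\delta>0$, with $Y(\omega)\ge X(\omega)+\delta$ and $Y(\omega')\le X(\omega')-\delta$. For $t\in[0,1]$, put
\[
Y_t=Y-(1-t)\delta e_\omega+t\delta e_{\omega'}.
\]
The closed sets $\{t\colon Y\succeq Y_t\}$ and $\{t\colon Y_t\succeq Y\}$ cover $[0,1]$. By Eq.~\eqref{eq:mono}, the first contains $0$ and the second contains $1$. So some $t$ lies in both. Since $|\Omega|\ge3$, $Y$ and $Y_t$ agree in a third state. Applying Step~2 to $X\succeq Y\succeq Y_t$ and to $Y_t\succeq Y\succeq Z$ shows that $Y_t\in C$. But $\|Y_t-X\|_1=\|Y-X\|_1-\delta$, so this case cannot occur.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slopes}}

\begin{proof}
Suppose an operator refines both maximality and $\norm_U$. If $\lpr(Z)>0$, then only the second option of $\tr X\sqcup\tr{X+Z}$ is maximal. Hence, for $X,Z\in\reals^\Omega$,
\begin{equation}\label{eq:cone}
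\lpr(Z)>0\quad\Longrightarrow\quad U(X+Z)\ge U(X).
\end{equation}

We first show that each $u_\omega$ is Lipschitz. Take $\omega'\ne\omega$. Being monotone, $u_{\omega'}$ has a finite derivative at some point $s$. The gamble $Z=e_{\omega'}/m-e_\omega$ satisfies $p\cdot Z\ge1-p(\omega)\ge m$ for all $p\in\M$. Applying Eq.~\eqref{eq:cone} to $hZ$ gives, for all $t$ and all $h>0$,
\[
0<u_\omega(t)-u_\omega(t-h)\le u_{\omega'}(s+h/m)-u_{\omega'}(s).
\]
The right-hand side does not depend on $t$, and is at most $Lh$ for some constant $L$ and all small $h$. By subdividing intervals, $u_\omega$ is $L$-Lipschitz on $\reals$.

Let $G_\omega$ be the set of values of the derivative of $u_\omega$ at points where it exists. Put $a(\omega)=\inf G_\omega$ and $b(\omega)=\sup G_\omega$. A Lipschitz function is the integral of its derivative, so all difference quotients of $u_\omega$ lie between $a(\omega)$ and $b(\omega)$. In particular, $0<b(\omega)<\infty$.

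Any $g\in\prod_\omega G_\omega$ is the gradient of $U$ at some $X\in\reals^\Omega$, because the coordinates of $X$ can be chosen separately. Differentiating Eq.~\eqref{eq:cone} along $hZ$ gives $g\cdot Z\ge0$ whenever $\lpr(Z)>0$. By adding small constants to $Z$, the same holds whenever $\lpr(Z)\ge0$. Since $K$ is a closed convex cone, separation gives $g\in K$. So $K$ contains the closed convex hull of $\prod_\omega G_\omega$, which is $\{w\colon a\le w\le b\}$. The vertex equal to $a$ at $\omega$ and to $b$ elsewhere is a non-zero member of $K$, so $a(\omega)>0$. Thus $[a,b]$ is the required box.

Conversely, let $U$ have slopes in $[a,b]\subseteq K$, and suppose $p\cdot(Y-X)>0$ for all $p\in\M$. Then $w\cdot(Y-X)>0$ for all $w\in[a,b]$. By Eqs.~\eqref{eq:boxmin} and~\eqref{eq:increment}, $U(Y)>U(X)$. So $\norm_U$ selects only maximal strategies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strict}}

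\begin{proof}
(i). Openness is clear from the definition. If $X\gg Y$, take $X'=Y'=(X+Y)/2$. Now suppose $X\R{A}Y$, and $Y'\R{A}X'$ with $Y'\ll Y$ and $X'\gg X$. By Lemma~\ref{lem:revealed}(ii), $X\R{A}X'$ or $Y'\R{A}Y$. Both violate Property~\ref{p:weak}.

(ii). Let $t<s<t'$. If $X+s\R{A}Y-s$, then $X+t'\Sr{A}Y-t'$. Otherwise $Y-s\R{A}X+s$, and then $Y-t\Sr{A}X+t$. So $t$ and $t'$ cannot both be exceptions.

(iii). For distinct $X,Y\in\reals^\Omega$, write $X\rhd Y$ if $X|_A\Sr{A}Y|_A$, where $A$ is the set of states in which they differ. We must extend $\rhd$ to a strict linear order that satisfies the sure-thing principle.

\emph{Step 1. The relation $\rhd$ is acyclic.}

Suppose $X_j\rhd X_{j+1}$ for all $j$, with indices modulo $k$. Let $A_j$ be the set where $X_j$ and $X_{j+1}$ differ, and let $B=\bigcup_jA_j$. There are gambles $X_j'\R{A_j}Y_j'$ and a $\delta>0$ such that, on $A_j$,
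\[
X'_j\le X_j-k\delta\quad\text{and}\quad Y_j'\ge X_{j+1}.
\]
For $\omega\in B$, let $d_j(\omega)$ be the least $d\ge0$ with $\omega\in A_{j-d}$, so $d_j(\omega)\le k-1$. Extend both $X_j'$ and $Y_j'$ to $B$ by the common value $X_j(\omega)-d_j(\omega)\delta$ at $\omega\in B\setminus A_j$. By Lemma~\ref{lem:revealed}(iii), $X_j'\R{B}Y_j'$. For every $\omega\in B$, we have
\[
Y_j'(\omega)\ge X_{j+1}(\omega)-d_j(\omega)\delta,\qquad
X_{j+1}'(\omega)\le X_{j+1}(\omega)-(d_j(\omega)+1)\delta.
\]
The first inequality holds on $A_j$ by the choice of $Y_j'$, and elsewhere because there $X_j=X_{j+1}$. The second holds on $A_{j+1}$ because $d_j+1\le k$, and elsewhere because there $d_{j+1}=d_j+1$.

So $Y_j'\gg X_{j+1}'$ for all $j$. But Lemma~\ref{lem:revealed}(ii) gives a $j$ with $X_{j+1}'\R{B}Y_j'$, which violates Property~\ref{p:weak}.

\emph{Step 2. The required order exists on $F^\Omega$, for each non-empty finite $F\subseteq\reals$.}

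For $\pi\in\reals^{\Omega\times F}$ and $X\in F^\Omega$, put $X^\pi(\omega)=\pi(\omega,X(\omega))$. Let $\pi$ be close to the map $(\omega,r)\mapsto r$. Then $X^\pi$ and $Y^\pi$ differ in exactly the same states as $X$ and $Y$. By openness, $X\rhd Y$ also implies $X^\pi\rhd Y^\pi$.

Consider distinct $X,Y\in F^\Omega$, differing exactly on $A$. The set of $\pi$ for which $X^\pi|_A$ and $Y^\pi|_A$ are not comparable is closed. By (ii), it has at most one point on each line along which $\pi(\omega,X(\omega))$ rises, and $\pi(\omega,Y(\omega))$ falls, at unit speed for all $\omega\in A$. So it is null. We can therefore choose $\pi$ as above and outside these finitely many sets.

Define $X\succ_FY$ by $X^\pi\rhd Y^\pi$. This relation is acyclic and compares any two distinct gambles, so it is a strict linear order. It extends $\rhd$ on $F^\Omega$. Whether $X\succ_FY$ depends only on the restrictions of $X$ and $Y$ to the set where they differ, which is the sure-thing principle.

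\emph{Step 3. The required order exists on $\reals^\Omega$.}

Take an ultrafilter on the non-empty finite subsets of $\reals$ that contains $\{F\colon F\supseteq F_0\}$ for every finite $F_0$. Put $X\succ Y$ if the set of $F$ with $X,Y\in F^\Omega$ and $X\succ_FY$ belongs to the ultrafilter. Each instance of the linear order axioms, of the sure-thing principle, and of the inclusion of $\rhd$ involves finitely many gambles, and holds for $\succ_F$ once $F$ contains their values. So each holds for $\succ$.
\end{proof}

\end{document}
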